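# Gap-Free Long-Horizon Regret Bounds for Orthogonal Projection Pursuit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models make kernelized bandit optimization feasible in high dimension. The orthogonal projection pursuit model extends them to functions that are additive in unknown orthonormal coordinates. For this model, Mutný, Kirschner, and Krause (2020) bound the simple regret by $\tilde O(d^{3/2}\beta_T\sqrt{\tilde\gamma_T/T})$, where $\tilde\gamma_T$ is the information gain of one component and $\beta_T$ is a confidence width. They assume a Hessian eigengap and spend $\Theta(T)$ evaluations on the rotation.

For twice continuously differentiable kernels, we prove simple regret $\tilde O(d\sqrt{(\tilde\gamma_T+d)/T})$ on convex bodies, $\tilde O(d\sqrt{\tilde\gamma_T/T})$ on centered balls, and $\tilde O(d^{3/2}\sqrt{\tilde\gamma_T/T})$ on compact domains with interior. These bounds hold once $T$ exceeds a threshold, and the eigengap affects only that threshold. The rotation takes $o(T)$ evaluations, so the cumulative regret is sublinear. On convex bodies the eigengap assumption can be dropped, with a threshold that depends on the objective.

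For large $d$ and long horizons, we prove lower bounds that match up to logarithms for squared exponential, polynomial and Matérn kernels on specified domains. In particular, for the squared exponential kernel the unknown rotation costs a factor $\sqrt d$ on some polytopes and at most logarithmic factors on the ball. The results concern the number of evaluations, not running time.

## 1 Introduction

Kernelized bandit algorithms maximize an unknown function from noisy evaluations, with regret governed by the information gain of the kernel (Srinivas et al. 2010). Isotropic kernels suffer from the curse of dimensionality. Additive kernels avoid it, but they tie the model to a coordinate system. Orthogonal projection pursuit regression (PPR) leaves the coordinate system unknown. We ask how many evaluations this freedom costs.

Mutný, Kirschner, and Krause (2020), henceforth MKK, estimate the rotation from a Hessian and then optimize with an additive model in the estimated coordinates. Their Theorem 2 bounds the simple regret by

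$$\tilde O\big(d^{3/2}\beta_T\sqrt{\tilde\gamma_T/T}\big).\tag{1}$$

The width $\beta_T$ scales as the square root of the information gain of the additive kernel. With the usual estimate $d\tilde\gamma_T$ for that gain, (1) reads $\tilde O(d^2\tilde\gamma_T/\sqrt T)$. The theorem assumes a known reproducing kernel Hilbert space (RKHS) on the whole domain, and distinct Hessian eigenvalues at the starting point. The rotation error enters to first order. The first stage therefore takes $\Theta(T)$ further evaluations, with a constant that grows with $d$ and with the inverse eigengap.

We keep the two stages and change both. The first stage estimates an average of the Hessian, whose eigenvectors have no bias. The second stage includes the first-order effect of the rotation error in its model, so that only a higher-order remainder is misspecified. On a ball, the first-order effect turns out to be negligible near the optimum.

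**Summary of Contributions**

All statements below require the horizon to exceed a threshold, and $T$ counts the evaluations of both stages.

- On convex bodies we improve (1) to $\tilde O(d\sqrt{(\tilde\gamma_T+d)/T})$. On centered balls we obtain the known-rotation bound $\tilde O(d\sqrt{\tilde\gamma_T/T})$. On other domains with interior we remove $\beta_T$ from (1). No global RKHS is needed (Theorem 1).
- Under the eigengap assumption, the threshold is polynomial for the standard kernels. On convex bodies it is finite for every objective in the model, without that assumption (Corollary 1).
- A first stage of order $\sqrt T$, with a gap-dependent factor, suffices for the general bound. This yields cumulative regret bounds, which a linear first stage cannot provide.
- For large $d$, the simple regret bounds are optimal in both $d$ and $T$ up to logarithms in three settings: smooth kernels on a polytope, smooth kernels on the ball, and Matérn kernels on the cube. In the last setting the cumulative regret is optimal too (Theorem 2, Corollary 2).

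**Related Work** Li et al. (2016) used a restricted PPR model for Bayesian optimization, without a guarantee for the learned projection. To our knowledge, (1) is the best published bound for the present problem. For known coordinates, Cai and Pu (2022) determined the minimax regret of additive Hölder bandits.

Later kernel bandit algorithms avoid the information gain in the confidence width (Vakili et al. 2021; Li and Scarlett 2022) and tolerate misspecification (Camilleri, Katz-Samuels, and Jamieson 2021; Bogunovic and Krause 2021). Inserting their guarantees into the scheme of MKK leaves the first-order rotation error in place. The simple regret bound then keeps a gap-dependent leading term, and the cumulative bound is at best of order $T^{2/3}$.

Fornasier, Vybíral, and Daubechies (2021) and Liu (2025) recover sums of ridge functions from queries, with approximation rather than regret as the goal. Recent single-index and multi-index bandits (Dey, Bhore, and Ghosh 2026; Dey et al. 2026) concern random contexts. We credit individual techniques where they are used.

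**Problem Statement** Let $d\ge2$ and let $\mathcal D\subset\mathbb R^d$ be a known compact set with $\mathbb B(x_0,\rho)\subset\mathcal D\subset\mathbb B(0,R)$, where $\mathbb B$ denotes a closed Euclidean ball and $\rho>0$. An evaluation at $x\in\mathcal D$ returns $f(x)$ plus independent $\sigma^2$-subgaussian noise. Write $r(x)=\max_{\mathcal D}f-f(x)$. After $T$ evaluations, the simple regret is $r(x_{\rm final})$ and the cumulative regret is $\mathrm{Reg}_T=\sum_{t\le T}r(x_t)$.

**Assumption 1** (Orthogonal PPR). *We have $f(x)=\sum_{i=1}^d f_i(w_i^\top x)$ for unknown orthonormal vectors $w_i$, with $|w_i^\top x|\le b$ on $\mathcal D$ and $\sum_i\|f_i\|_k^2\le B^2$. The kernel $k$ on $I=[-2b,2b]$ has continuous derivatives $\partial_s^j\partial_t^{j'}k$ for $j,j'\le2$. The quantities $k,b,B,\sigma$ are known.*

One may always take $b=R$. We assume $k(s,t)=k(-s,-t)$. Otherwise we replace $k$ by $k(s,t)+k(-s,-t)$, which at most doubles the information gain.

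Let $\kappa^2=\max_{j\le2,\,t\in I}(\partial_s^j\partial_t^jk)(t,t)$ and $M=\kappa B$. Then $\|f_i^{(j)}\|_\infty\le\kappa\|f_i\|_k$ for $j\le 2$ (Steinwart and Christmann 2008, Corollary 4.36). On the convex hull of $\mathcal D$ it follows that

$$|f|\le\sqrt dM,\qquad\|\nabla f\|\le M,\qquad\|\nabla^2f\|_{\rm op}\le M.$$

In particular $r\le2MR$.

Fix $\lambda=d\sigma^2/B^2$ and $\delta\in(0,1/3)$, and put $\ell=\log(T/\delta)$. For a kernel $K$, let $\gamma_T(K)$ be the supremum of $\log\det(\mathbf I+\mathbf K/\lambda)$ over Gram matrices of at most $T$ points. Put $\tilde\gamma_T=\gamma_T(k)$. For fixed $B$ and $\sigma$, this is at most a constant times the gain computed with any fixed ridge parameter.

To keep thresholds readable, $\mathsf p$ denotes a quantity $(P\ell)^C$ with an absolute exponent $C$ that may change between occurrences. Here

$$P=\max\{2,\,d,\,b,\,R,\,1/\rho,\,B^{\pm1},\,\kappa^{\pm1},\,\sigma^{\pm1},\,A,\,1/\Delta\},$$

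and $A,\Delta$ are defined in Section 3. When $\mathsf p$ occurs in a hypothesis, its exponent is taken sufficiently large.

## 2 The Algorithm

The first stage finds approximate directions $q_i$. These define a kernel $K$ on $\mathcal D$, which the second stage uses for optimization. Neither stage needs to know an eigengap.

**Algorithm 1** Two-stage optimization

*Require:* horizon $T$, probe $\psi$, sample size $n\le T/4$.

1. Compute $\hat{\mathbf H}$ from $n$ evaluations by (3). Let $q_1,\dots,q_d$ be orthonormal eigenvectors of $\hat{\mathbf H}$.
2. Build a kernel $K$ and an integer $\Gamma$ as in Section 4. The convex model uses at most $n$ more evaluations.
3. Run Algorithm 2 with the remaining evaluations.

**Phased Elimination** Given points $x_1,\dots,x_N$ and responses $\mathbf y$, let $\mathbf k(x)=(K(x_t,x))_{t\le N}$ and

$$\mathbf a(x)=(\mathbf K+\lambda\mathbf I)^{-1}\mathbf k(x),\quad\mu(x)=\mathbf a(x)^\top\mathbf y,\quad s^2(x)=K(x,x)-\mathbf a(x)^\top\mathbf k(x).$$

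The variance $s^2$ does not depend on $\mathbf y$. We use elimination with maximum-variance sampling, as in Bogunovic and Krause (2021) and Li and Scarlett (2022).

**Algorithm 2** Phased elimination

*Require:* kernel $K$, positive integer $\Gamma$.

Let $X_0$ be a maximal $\sigma/(M\sqrt T)$-separated subset of $\mathcal D$, and let $\beta=4\sigma\sqrt{d\ell}$. For $j=0,1,\dots$:

1. Set $N_j=2^j\Gamma$ and $e_j=2\beta\sqrt{2\Gamma/N_j}$.
2. If fewer than $N_j$ evaluations remain, spend them at any $x_{\rm final}\in X_j$ and return it.
3. Starting from no data, choose $N_j$ points in turn, each maximizing the current variance over $X_j$. Evaluate them and compute $\mu$.
4. Set $X_{j+1}=\{x\in X_j:\mu(x)\ge\max_{X_j}\mu-2e_j\}$.

## 3 Designs for the Rotation

A finite-difference Hessian has a bias that must be traded against noise. However, all Hessians of $f$ share the eigenvectors $w_i$, so averaging them does not move the eigenvectors.

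A *probe* is a probability density $\psi\in C^2(\mathbb R^d)$ supported in $\mathcal D$. Integration by parts gives

$$\mathbf H:=\int f\,\nabla^2\psi=\sum_i\chi_iw_iw_i^\top,\qquad\chi_i=\int f_i''(w_i^\top x)\psi(x)\,dx.\tag{2}$$

This is the identity behind principal Hessian directions (Li 1992). Put $A=\int\|\nabla^2\psi\|_F$, draw $x_1,\dots,x_n$ independently from the density $\|\nabla^2\psi\|_F/A$, and set

$$\hat{\mathbf H}=\frac An\sum_{t\le n}y_t\frac{\nabla^2\psi(x_t)}{\|\nabla^2\psi(x_t)\|_F}.\tag{3}$$

**Repeated Eigenvalues** Two quadratic components of equal curvature stay additive under every rotation of their plane. Ties between such components are harmless.

**Definition 1** (Separating probe). *A probe separates $f$ if $\chi_i=\chi_j$ with $i\ne j$ implies $f_i''(w_i^\top x)=f_j''(w_j^\top x)=\chi_i$ throughout the convex hull of $\mathcal D$. We write $\Delta$ for the smallest distance between distinct values $\chi_i$, with $\Delta=\infty$ if all are equal.*

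**Lemma 1.** *Let Assumption 1 hold.*

*(i) If the eigenvalues of $\nabla^2f(x_0)$ are pairwise at least $\Delta_0>0$ apart, a probe chosen from $\Delta_0$ and the known parameters separates $f$ with $\Delta\ge\Delta_0/2$. For a fixed kernel with $\partial_s^2\partial_t^2k$ Hölder continuous, its constant $A$ is polynomial in $d,B,1/\rho,1/\Delta_0$.*

*(ii) Let $\mathcal D$ be convex, and let $\psi_0\ge0$ be a smooth function that is positive exactly on the interior of $\mathcal D$. For almost every $\xi\in\mathbb R^d$, the probe proportional to $e^{\xi^\top x}\psi_0(x)$ separates $f$.*

A separating probe recovers a valid coordinate system at the parametric rate.

**Lemma 2.** *Let Assumption 1 hold and let $\psi$ separate $f$. Let $J$ index the simple eigenvalues of $\mathbf H$. With probability at least $1-\delta$, after relabeling and reflecting components, there is an orthonormal basis $(v_i)$ with $v_i=w_i$ for $i\in J$ such that*

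$$\Big(\sum_i\|v_i-q_i\|^2\Big)^{1/2}\le\epsilon:=\frac{4d^{3/2}A(\sqrt dM+\sigma)}{\Delta}\sqrt{\frac{\log(2d^2/\delta)}n}\le\frac{\mathsf p}{\sqrt n}.$$

*Moreover, on $\mathcal D$,*

$$f(x)=\sum_{i\in J}f_i(v_i^\top x)+\sum_{i\notin J}p_i(v_i^\top x),\tag{4}$$

*where the $p_i$ are polynomials of degree at most two with coefficients bounded by $\mathsf p$.*

**Estimating Slopes** On a convex domain we also estimate the derivatives $f_i'$ roughly. Let $m=\lceil n^{1/5}\rceil$, and split each interval $q_i^\top\mathcal D$ into $m$ equal cells. For each cell, choose $x\in\mathcal D$ with $q_i^\top x$ in the cell, and put $z=x+(x_0-x)/m$. Convexity gives $\mathbb B(z,\rho/m)\subset\mathcal D$.

Evaluate $f$ at $z$ and at $z+\rho q_i/m$, each $\lfloor n/(2dm)\rfloor$ times. On that cell, define $S_i$ as the difference quotient of the two averages, clipped to $[-M,M]$.

**Lemma 3.** *Let $\mathcal D$ be convex and $n\ge\mathsf p$. Conditionally on the event of Lemma 2, with probability at least $1-\delta$,*

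$$|S_i(q_i^\top x)-f_i'(w_i^\top x)|\le\mathsf p\,n^{-1/5}\qquad\text{for all }i\in J,\ x\in\mathcal D.$$

## 4 Regret Bounds

Put $t_i=q_i^\top x$ and $u_i=w_i-q_i$. Then $f_i(w_i^\top x)\approx f_i(t_i)+f_i'(t_i)\,u_i^\top x$, and we let the second stage learn the last term. The idea comes from one-step estimation (Bickel et al. 1993). Jun et al. (2019) likewise refine an estimated subspace during the second stage of a bilinear bandit algorithm.

Extend $k$ by zero outside $I\times I$. For a finite set $\mathcal F$ of functions, define

$$K_0(x,y)=\sum_ik(q_i^\top x,q_i^\top y),\qquad K_{\mathcal F}(x,y)=T\sum_{\varphi\in\mathcal F}\varphi(x)\varphi(y).$$

Let $\mathcal M$ be the set of monomials in $x$ of degree at most two, so that $|\mathcal M|\le3d^2$.

**General Model** We replace $f_i'$ by a difference quotient with step $\eta=(\sigma/(dM\sqrt T))^{1/2}$. Let $k_\eta$ be the kernel whose feature map is $k(t+\eta,\cdot)-k(t,\cdot)$ when $t,t+\eta\in I$, and zero otherwise. Take

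$$K(x,y)=K_0(x,y)+K_{\mathcal M}(x,y)+\frac{x^\top y}{R^2}\sum_ik_\eta(q_i^\top x,q_i^\top y).$$

**Convex Model** We replace $f_i'$ by $S_i$, which leaves only $d^2$ extra coefficients. Take $K=K_0+K_{\mathcal F}$ with $\mathcal F=\mathcal M\cup\{S_i(q_i^\top x)x_j:i,j\le d\}$.

**Ball Model** On $\mathbb B(0,R)$, a rotation error moves points along spheres, and tangential derivatives are small wherever the regret is small. No correction is needed. Take $K=K_0+K_{\mathcal F}$ with $\mathcal F=\{(q_i^\top x)^j:i\le d,\ 0\le j\le2\}$.

The parameters are as follows, with $\Gamma$ rounded up.

| Model | Domain | $\Gamma$ | $n_0$ |
|---|---|---|---|
| General | any $\mathcal D$ as in Section 1 | $d\tilde\gamma_T+d^2\gamma_T(k_\eta)+9d^2\ell$ | $T^{1/2}$ |
| Convex | convex $\mathcal D$ | $d\tilde\gamma_T+12d^2\ell$ | $T^{5/7}$ |
| Ball | $\mathbb B(0,R)$ | $d\tilde\gamma_T+9d\ell$ | $T^{3/5}$ |

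Appendix B shows that $\gamma_T(k_\eta)\le4\tilde\gamma_T$.

**Lemma 4.** *Let Assumption 1 hold, let $\psi$ separate $f$, and let $\mathsf p\,n_0\le n\le T/4$ for a model that applies to $\mathcal D$. With probability at least $1-2\delta$, we have $\gamma_T(K)\le\Gamma\le n$, and some $g$ with $\|g\|_K\le2B$ satisfies*

$$|f(x)-g(x)|\le\max\Big\{\frac\sigma{\sqrt T},\ \frac{\min\{\sigma,r(x)\}}{40\sqrt\Gamma}\Big\}\qquad(x\in\mathcal D).\tag{5}$$

Elimination tolerates errors of this size. For uniform errors in linear bandits, this is due to Lattimore, Szepesvári, and Weisz (2020). Errors proportional to the regret were studied by Liu, Yin, and Wang (2023) and Liu et al. (2024). We can now state the main result.

**Theorem 1** (Regret). *Let Assumption 1 hold and let $\psi$ separate $f$. Run Algorithm 1 with a model that applies to $\mathcal D$ and with $\mathsf p\,n_0\le n\le T/4$. With probability at least $1-3\delta$,*

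$$r(x_{\rm final})\le160\,\sigma\sqrt{d\ell\Gamma/T},\qquad\mathrm{Reg}_T\le6MRn+C\sigma\sqrt{d\ell\Gamma T},$$

*where $C$ is an absolute constant. In particular, the convex model gives*

$$r(x_{\rm final})\le C\sigma d\sqrt{\frac{\ell(\tilde\gamma_T+d\ell)}T}.$$

The choice $n=\lceil T^{3/4}\rceil$ is admissible for all three models once $T\ge\mathsf p$. Together with Lemma 1, this gives the following.

**Corollary 1.** *Let Assumption 1 hold and take $n=\lceil T^{3/4}\rceil$.*

*(i) Under the eigengap condition and with the probe of Lemma 1(i), the bounds of Theorem 1 hold for all $T\ge\mathsf p$, uniformly in $f$.*

*(ii) Let $\mathcal D$ be convex, and use the probe of Lemma 1(ii) with a Gaussian $\xi$. For every $f$ and almost every $\xi$, the bounds hold for all $T\ge T_0(f,\xi,\delta)$, where $T_0$ is finite. No eigengap is assumed.*

Given a lower bound on $\Delta$, the general model with $n=\lceil\mathsf p\sqrt T\rceil$ has cumulative regret $\tilde O(\sigma d^{3/2}\sqrt{\tilde\gamma_TT})+\mathsf p\sqrt T$ for $T\ge\mathsf p$. Section 6 gives cumulative bounds in which the gap affects only the threshold.

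## 5 Lower Bounds

With a known rotation, Algorithm 2 with $K=K_0$ has simple regret $\tilde O(\sigma d\sqrt{\tilde\gamma_T/T})$. The convex model adds a term $\sigma d^{3/2}/\sqrt T$. Part (a) below shows that the rotation alone can force this term. Parts (b) and (c) concern the known-rotation term.

**Theorem 2** (Lower bounds). *Fix $b\ge1$ and a kernel as below, and let the noise be $N(0,\sigma^2)$. There are constants $c,d_0>0$, and a threshold polynomial in $d,B^{\pm1},\sigma^{\pm1}$, such that the following holds for $d\ge d_0$ and $T$ above the threshold. Let $\mathcal C$ be the class of functions satisfying Assumption 1 whose Hessian eigenvalues at $x_0$ are at least $cBd^{-5/2}$ apart. For every algorithm, $\sup_{f\in\mathcal C}\mathbb E\,r(x_{\rm final})$ is at least:*

*(a) $c\sigma d^{3/2}/\sqrt T$, if $\mathcal H_k$ contains an even function $g$ with $g''(0)>0$. Here $x_0=0$, and $\mathcal D$ is a polytope, independent of $T$, with $[-h/2,h/2]^d\subset\mathcal D\subset[-h,h]^d$ for a constant $h$. The bound holds even if the components $f_i$ are known.*

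*(b) $c\sigma d/\sqrt T$, if $k(s,t)=e^{-(s-t)^2/2}$ or $k(s,t)=(1+st)^p$ with an integer $p\ge4$. Here $\mathcal D=\mathbb B(0,1)$ and $x_0=0$.*

*(c) $c\sigma d\sqrt{m_T/T}$ with $m_T=(TB^2/(d\sigma^2))^{1/(2\nu+1)}$, if $k$ is a Matérn kernel with $\nu>2$. Here $\mathcal D=[-1,1]^d$ and $x_0=(-\frac12,\dots,-\frac12)$.*

*The worst-case expected cumulative regret is at least $T$ times these quantities.*

Part (a) covers every nonconstant stationary kernel allowed by Assumption 1, through $g=-k(\cdot,0)$. It also covers $(1+st)^p$ with $p\ge2$, through $g(t)=t^2$.

The construction has exponentially many vertices with the same objective value. A small random rotation breaks the tie through a bilinear form. The vertices are chosen so that $T$ evaluations can substantially reduce the posterior variance of only polynomially many of them.

This choice resembles random subspace-evasive sets (Dvir and Lovett 2012). The order $d^{3/2}$ also appears in the bilinear upper bound of Jang et al. (2021). For related uses of Gaussian widths and hidden Gaussian matrices, see Maiti, Xu, and Jamieson (2026) and Rajaraman and Han (2026). Parts (b) and (c) adapt standard coordinatewise testing arguments (Scarlett, Bogunovic, and Cevher 2017; Cai and Pu 2022) to the class $\mathcal C$.

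## 6 Kernel Examples and an Extension

In this section, constants and the exponent in $\mathsf p$ may depend on the kernel, its smoothness order and $b$.

**Minimax Rates** The upper and lower bounds meet for the standard kernels.

**Corollary 2.** *In the setting of Theorem 2, for $d\ge d_0$ and $T$ above a polynomial threshold, the following hold over $\mathcal C$ up to factors polylogarithmic in $T$.*

*(i) For the kernels of part (b), the minimax expected simple regret is $\sigma d/\sqrt T$ on the unit ball and $\sigma d^{3/2}/\sqrt T$ on the polytope of part (a).*

*(ii) For a Matérn kernel with $\nu>2$ on the cube, the minimax expected simple regret is $\sigma d\sqrt{m_T/T}$ and the minimax expected cumulative regret is $\sigma d\sqrt{m_TT}$. One algorithm attains both.*

**A Shorter First Stage** Additional smoothness allows a higher-order expansion in the rotation error.

**Proposition 1.** *Let $p\ge2$ be an integer. Suppose that $\partial_s^j\partial_t^{j'}k$ is continuous for $j,j'\le p+1$, and enlarge $\kappa$ accordingly. On any $\mathcal D$ as in Section 1, there is a model for which Theorem 1 holds with $n_0=T^{1/(p+1)}$ and $\Gamma\le Cd^{p+1}(\tilde\gamma_T+\ell)$.*

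Taking $p=2$ and $n=\lceil T^{2/5}\rceil$ gives $\mathrm{Reg}_T=\tilde O(\sigma d^2\sqrt{\tilde\gamma_TT})$ for $T\ge\mathsf p$.

## 7 Conclusion

At long horizons, the simple regret of orthogonal PPR admits bounds that do not involve the Hessian eigengap, and the first stage needs only a vanishing fraction of the budget. The remaining cost of the rotation depends on the domain.

The thresholds are polynomials of high degree, and Corollary 1(ii) is not uniform in the objective. Algorithm 2 works on a net of size exponential in $d$. We have not determined the cost of the rotation on a box for the squared exponential kernel. For that kernel, our bounds also leave the worst-case coefficient of $\sqrt T$ in the cumulative regret between $d^{3/2}$ and $d^2$.

## Appendix A: The First Stage

**Proof of Lemma 1.** (i) Let $\phi(t)=k(t,\cdot)$. Then $|f_i''(s)-f_i''(t)|\le B\|\phi''(s)-\phi''(t)\|_k$, and $\phi''$ is uniformly continuous. Choose $h\le\rho$ such that the right side is at most $\Delta_0/4$ whenever $|s-t|\le h$.

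Let $\psi$ be a product of rescaled copies of a fixed smooth density, supported on $x_0+[-h/\sqrt d,h/\sqrt d]^d$. Then $|\chi_i-f_i''(w_i^\top x_0)|\le\Delta_0/4$, so the $\chi_i$ are at least $\Delta_0/2$ apart. Each second partial derivative of $\psi$ has $L^1$ norm at most $Cd/h^2$, so $A\le Cd^3/h^2$. If $\partial_s^2\partial_t^2k$ is Hölder continuous, so is $\phi''$, and $1/h$ can be taken polynomial.

(ii) For $i\ne j$, let $\varphi(x)=f_i''(w_i^\top x)-f_j''(w_j^\top x)$. Up to a positive factor, $\chi_i-\chi_j$ equals $\int\varphi\,\psi_0\,e^{\xi^\top x}dx$, an entire function of $\xi$. Either its real zeros form a null set, or it vanishes identically.

In the second case the Fourier transform of $\varphi\psi_0$ vanishes, so $\varphi=0$ on the interior of $\mathcal D$. The common value of the two second derivatives is then locally invariant under translations in $w_i^\perp$ and in $w_j^\perp$. These subspaces span $\mathbb R^d$, so the value is locally constant, and hence constant on $\mathcal D$. By (2) it equals $\chi_i$. A union over the pairs $i,j$ completes the proof. ∎

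**Proof of Lemma 2.** By (2), the estimate (3) is unbiased. Each of its entries is an average of $n$ independent variables. Each variable is a term bounded by $A\sqrt dM$ plus a conditionally $A^2\sigma^2$-subgaussian term. Hoeffding's lemma and a union bound over entries give, with probability at least $1-\delta$,

$$\|\hat{\mathbf H}-\mathbf H\|_{\rm op}\le dA(\sqrt dM+\sigma)\sqrt{2\log(2d^2/\delta)/n}.$$

Order both spectra decreasingly. We use Theorem 2 of Yu, Wang, and Samworth (2015). It states that if a block of $m$ consecutive eigenvalues of $\mathbf H$ is at distance at least $\Delta$ from the others, then its invariant subspace has an orthonormal basis within Frobenius distance $2^{3/2}\sqrt m\|\hat{\mathbf H}-\mathbf H\|_{\rm op}/\Delta$ of the corresponding eigenvectors of $\hat{\mathbf H}$. Apply this to each eigenspace and sum the squares to obtain $(v_i)$.

For $i\in J$ we have $v_i=\pm w_i$. The symmetry of $k$ allows us to replace $(f_i,w_i)$ by $(f_i(-\,\cdot),-w_i)$ where necessary.

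Now consider a repeated eigenvalue $\chi$, with eigenprojection $\Pi$. By Definition 1, its components sum on $\mathcal D$ to $\frac\chi2\|\Pi x\|^2+v^\top x+c$, with $v$ in the range of $\Pi$. The bounds on $f_i,f_i',f_i''$ give $|\chi|,\|v\|,|c|\le\mathsf p$. This function is a sum of univariate quadratics in every orthonormal basis of the eigenspace, which proves (4). ∎

**Proof of Lemma 3.** The exact difference quotient at $z$ differs from $q_i^\top\nabla f(z)$ by at most $M\rho/m$. With probability at least $1-\delta$, the noise in each of the $dm$ quotients is at most

$$\frac{2m\sigma}\rho\sqrt{\frac{\log(2dm/\delta)}{\lfloor n/(2dm)\rfloor}}\le\mathsf p\,n^{-1/5}.$$

For $i\in J$, orthogonality gives $f_i'(w_i^\top z)=w_i^\top\nabla f(z)$, which is within $M\epsilon$ of $q_i^\top\nabla f(z)$.

If $q_i^\top x$ lies in the cell attached to $z$, then $|q_i^\top(x-z)|\le4R/m$. Hence

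$$|f_i'(w_i^\top x)-f_i'(w_i^\top z)|\le M(4R/m+2R\epsilon).$$

These errors sum to at most $\mathsf p\,n^{-1/5}$, and clipping does not increase the error. ∎

## Appendix B: The Second Stage

**Information Gain** On positive semidefinite matrices, $\log\det(\mathbf I+\cdot)$ is monotone and subadditive. We use three consequences.

- **(G1)** $\gamma_T(K+K')\le\gamma_T(K)+\gamma_T(K')$.
- **(G2)** If $|\varphi|\le1$, the kernel $\varphi(x)K(x,y)\varphi(y)$ has gain at most $\gamma_T(K)$. Indeed, $\mathbf D\mathbf K\mathbf D$ has the same eigenvalues as $\mathbf K^{1/2}\mathbf D^2\mathbf K^{1/2}\preceq\mathbf K$ for a diagonal contraction $\mathbf D$.
- **(G3)** If all feature vectors have norm at most $L$ and lie within $\varepsilon$ of an $m$-dimensional subspace, then $\gamma_T\le m\log(1+TL^2/\lambda)+T\varepsilon^2/\lambda$. To see this, split the features orthogonally and bound the second log-determinant by a trace, as in Vakili, Khezeli, and Picheny (2021).

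Split $I$ into $m$ equal cells and linearize $\phi$ on each. Then (G3) applies with dimension $2m$ and $\varepsilon=\kappa(4b/m)^2$. Taking $m=\lceil T^{1/5}\rceil$ gives $\tilde\gamma_T\le\mathsf pT^{1/5}$.

On points with $t,t+\eta\in I$, a Gram matrix of $k_\eta$ is dominated by twice the sum of the shifted and unshifted Gram matrices of $k$. Hence $\gamma_T(k_\eta)\le4\tilde\gamma_T$.

**Proof of Lemma 4.** The hypothesis implies $T\ge\mathsf p$. Work on the event of Lemma 2 and, for the convex model, on that of Lemma 3.

All dictionary functions are bounded by $\mathsf p$, so

$$\gamma_T(K_{\mathcal F})\le|\mathcal F|\log(1+\mathsf pT^2)\le3|\mathcal F|\ell.$$

Now (G1) gives $\gamma_T(K)\le\Gamma$. For the general model we also use (G2) with $\varphi=x_j/R$. Further, $\Gamma\le\mathsf pT^{1/5}\le n$.

A combination of dictionary functions with coefficients bounded by $\mathsf p$ has $K_{\mathcal F}$-norm at most $\mathsf p/\sqrt T\le B$. The function $\sum_{i\in J}f_i(t_i)$ has $K_0$-norm at most $B$. The squared norm in a sum of kernels is at most the sum of the squared norms of the parts. Write $p_*(x)$ for the second sum in (4).

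*General model.* Since $n\ge\mathsf p\sqrt T$, we have $R\epsilon\le\eta\le b/2$. For $i\in J$ it follows that $|u_i^\top x|\le\eta$ and $t_i,t_i+\eta\in I$. Set

$$g(x)=p_*(x)+\sum_{i\in J}\Big[f_i(t_i)+\frac{u_i^\top x}\eta\big(f_i(t_i+\eta)-f_i(t_i)\big)\Big].$$

The $i$th correction has coefficient $f_i\otimes(Ru_i/\eta)$ in the feature space of the product kernel. This coefficient has norm at most $\|f_i\|_k$, so $\|g\|_K^2\le3B^2$.

Each bracket is the linear interpolant of $f_i$ at $t_i$ and $t_i+\eta$, evaluated at $w_i^\top x$. Its error is at most $\frac M2|u_i^\top x|\,|u_i^\top x-\eta|\le M\eta^2$. Thus $|f-g|\le dM\eta^2=\sigma/\sqrt T$.

*Convex model.* Here $R\epsilon\le b$, so $t_i\in I$ for $i\in J$. Set

$$g(x)=p_*(x)+\sum_{i\in J}\big[f_i(t_i)+S_i(t_i)u_i^\top x\big].$$

Then $\|g\|_K^2\le2B^2$. Taylor expansion at $w_i^\top x$ and Lemma 3 give

$$|f-g|\le d\big(MR^2\epsilon^2+R\epsilon\,\mathsf p\,n^{-1/5}\big)\le\mathsf p\,n^{-7/10}.$$

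This is at most $\sigma/\sqrt T$ when $n\ge\mathsf pT^{5/7}$.

*Ball model.* The matrix $\mathbf O=\sum_iv_iq_i^\top$ is orthogonal and satisfies $\|\mathbf O-\mathbf I\|_{\rm op}\le\epsilon$. Set $g(x)=f(\mathbf Ox)$. By (4),

$$g(x)=\sum_{i\in J}f_i(t_i)+\sum_{i\notin J}p_i(t_i),$$

so $\|g\|_K^2\le2B^2$.

There is a circle $c(s)=x\cos s+x'\sin s$, with $x'\perp x$ and $\|x'\|=\|x\|$, such that $c(s_0)=\mathbf Ox$ for some $|s_0|\le2\epsilon$. The circle lies in $\mathcal D$. Hence $G(s)=r(c(s))$ is nonnegative on $\mathbb R$, and $|G''|\le L:=M(R^2+R)$.

Minimizing over $s$ in $0\le G(0)+sG'(0)+Ls^2/2$ yields $G'(0)^2\le2LG(0)$. Therefore

$$|f(x)-g(x)|\le2\epsilon\sqrt{2Lr(x)}+2L\epsilon^2.$$

Put $\bar r=\min\{\sigma,r(x)\}$. Since $r\le2MR$, we have $r(x)\le\mathsf p\,\bar r$. The arithmetic-geometric mean inequality gives

$$|f(x)-g(x)|\le\frac{\bar r}{80\sqrt\Gamma}+\mathsf p\,\epsilon^2\sqrt\Gamma.$$

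The last term is at most $\mathsf pT^{1/10}/n$, which is at most $\sigma/(2\sqrt T)$ when $n\ge\mathsf pT^{3/5}$. This proves (5). ∎

**Proof of Theorem 1.** Condition on first-stage data for which the conclusion of Lemma 4 holds. A volume bound gives $|X_0|\le(1+2RM\sqrt T/\sigma)^d\le T^d$. The best point $x^\circ$ of $X_0$ has $r(x^\circ)\le\sigma/\sqrt T$.

Consider a completed phase $j$, and let $s_t^2$ be the variance after $t$ of its points. Variances decrease with $t$, and each point maximizes the current variance. For $x\in X_j$ this gives

$$N_j\log\Big(1+\frac{s^2(x)}\lambda\Big)\le\sum_{t\le N_j}\log\Big(1+\frac{s_{t-1}^2(x_t)}\lambda\Big)=\log\det(\mathbf I+\mathbf K/\lambda)\le\Gamma.$$

As $N_j\ge\Gamma$, it follows that $s^2(x)\le2\lambda\Gamma/N_j$. Direct expansion shows

$$s^2(x)=\Big\|K(x,\cdot)-\sum_ta_t(x)K(x_t,\cdot)\Big\|_K^2+\lambda\|\mathbf a(x)\|_2^2.$$

Thus $\|\mathbf a(x)\|_2\le\sqrt{2\Gamma/N_j}$ and $\|\mathbf a(x)\|_1\le\sqrt{2\Gamma}$.

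Let $\omega_j=\max_{X_j}|f-g|$. The error $\mu(x)-f(x)$ has three parts.

- The bias for $g$ is at most $2Bs(x)\le2\sigma\sqrt d\sqrt{2\Gamma/N_j}$.
- The weights are fixed given the earlier phases. With probability at least $1-\delta$, simultaneously over all phases and points, the noise term is at most $\sigma\|\mathbf a\|_2\sqrt{2\log(2T^{d+1}/\delta)}\le2\sigma\sqrt{d\ell}\sqrt{2\Gamma/N_j}$.
- The difference $f-g$ contributes at most $\omega_j(1+\|\mathbf a\|_1)\le2\omega_j\sqrt{2\Gamma}$.

Consequently $|\mu-f|\le e_j$ on $X_j$, provided that

$$\omega_j\le\frac\beta{2\sqrt{N_j}}.\tag{6}$$

We show by induction that (6) holds and $x^\circ\in X_j$ in every completed phase. For $j=0$, (6) follows from (5), since $N_0=\Gamma\le T$.

Suppose the claim holds in phase $j-1$. Then $x^\circ$ survives that phase, and every $x\in X_j$ satisfies

$$r(x)\le4e_{j-1}+\sigma/\sqrt T\le5e_{j-1}=20\beta\sqrt{\Gamma/N_j}.\tag{7}$$

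If phase $j$ is completed, then $N_j\le T$, and (5) and (7) imply (6).

At least $T/2\ge\Gamma$ evaluations are available to Algorithm 2. The first uncompleted phase $j^*$ therefore has $j^*\ge1$ and $T/4\le N_{j^*}\le2T$. By (7), $r(x_{\rm final})\le40\beta\sqrt{\Gamma/T}$, which is the first claim.

The first stage and phase $0$ have total regret at most $2MR(2n+\Gamma)\le6MRn$. The later phases contribute at most $\sum_{1\le j\le j^*}20\beta\sqrt{\Gamma N_j}\le C\beta\sqrt{\Gamma T}$. ∎

## Appendix C: Lower Bounds

Here $\mathsf p$ denotes a polynomial in $d,B^{\pm1},\sigma^{\pm1}$ whose coefficients may depend on $k$ and $b$. The cumulative bounds follow from the simple ones by returning a uniformly random evaluation point. We begin with two lemmas for part (a).

**Lemma 5.** *Fix $\alpha\in(0,1/2]$ and let $m$ be sufficiently large. There is a set $\mathcal Z\subset\mathbb R^{m^2}$ of $\lfloor e^{\alpha^2m/16}\rfloor$ unit vectors of the form $s\otimes s'/m$, with $s,s'\in\{\pm1\}^m$, that has two properties. Its pairwise distances are at least $1$. For every $m^2\times m^2$ matrix $\mathbf S$ with $\|\mathbf S\|_{\rm op}\le1$ and $\|\mathbf S\|_F\le\alpha m$, fewer than $m^4$ elements satisfy $\|\mathbf Sz\|>4\alpha$.*

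*Proof.* Draw the elements independently, with uniform signs. A convex $L$-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8L^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 6.10).

Fix $\mathbf S$. Given $s$, the function $s'\mapsto\|\mathbf Sz\|$ is convex and $m^{-1/2}$-Lipschitz. Its mean is at most $G(s)=(\mathbb E_{s'}\|\mathbf Sz\|^2)^{1/2}$. The function $G$ is a seminorm bounded by $\|s\|/\sqrt m$, and $\mathbb EG\le\|\mathbf S\|_F/m\le\alpha$. Two applications of the concentration inequality give

$$\mathbb P(\|\mathbf Sz\|>3\alpha)\le2e^{-\alpha^2m/8}.$$

Hence at least $m^4$ of the draws exceed $3\alpha$ with probability at most $(2e^{-\alpha^2m/16})^{m^4}$.

The set of admissible matrices contains an $\alpha$-net in operator norm of size at most $(3/\alpha)^{m^4}$. A union bound gives the second property with probability tending to one.

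Finally, two draws at distance less than $1$ have inner product above $1/2$. This forces $|s^\top\tilde s|>m/2$, which has probability at most $2e^{-m/8}$. There are at most $e^{m/32}$ pairs, so the first property also holds with probability tending to one. ∎

**Lemma 6.** *There are absolute constants $\alpha,c>0$ such that the following holds for large $m$, with $\mathcal Z$ from Lemma 5. Let $\theta\sim N(0,\tau^2\mathbf I_{m^2})$, where $\tau=\alpha m\sigma/(5\sqrt T)$. A procedure adaptively chooses $T$ vectors $u_t$ of norm at most $5$, observes each $\langle u_t,\theta\rangle$ with independent $N(0,\sigma^2)$ noise, and returns $\hat z\in\mathcal Z$. Then the loss $L=\max_{z\in\mathcal Z}\langle z-\hat z,\theta\rangle$ satisfies $\mathbb EL\ge c\sigma m^{3/2}/\sqrt T$.*

*Proof.* Let $\mathcal G_t$ be generated by the internal randomness and the first $t$ observations. The posterior is Gaussian with covariance $\tau^2(\mathbf I-\mathbf P_t)$, where

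$$\mathbf P_t=\mathbf I-\Big(\mathbf I+\frac{\tau^2}{\sigma^2}\sum_{j\le t}u_ju_j^\top\Big)^{-1}.$$

The sequence $\mathbf P_t$ is increasing and predictable. It satisfies $0\preceq\mathbf P_t\preceq\mathbf I$ and $\operatorname{tr}\mathbf P_T\le25T\tau^2/\sigma^2=\alpha^2m^2$.

Put $v_t(z)=z^\top\mathbf P_tz$. Let $T_z$ be the first $t\in\{0,\dots,T-1\}$ with $v_{t+1}(z)>16\alpha^2$, or $T$ if there is none. By predictability $T_z$ is a stopping time, and $v_{T_z}(z)\le16\alpha^2$. Lemma 5, applied to $\mathbf P_T^{1/2}$, shows that $T_z<T$ for fewer than $m^4$ elements.

The martingale $M_t(z)=\mathbb E[\langle z,\theta\rangle\mid\mathcal G_t]$ has conditionally Gaussian increments of variance $\tau^2(v_t(z)-v_{t-1}(z))$. Optional stopping of its exponential martingale gives $\mathbb Ee^{aM_{T_z}(z)}\le e^{8\alpha^2\tau^2a^2}$ for all $a$. Thus

$$\mathbb E\max_zM_{T_z}(z)\le4\alpha\tau\sqrt{2\log|\mathcal Z|}.$$

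Given $\mathcal G_{T_z}$, the residual $Y_z=\langle z,\theta\rangle-M_{T_z}(z)$ is centered Gaussian with variance at most $\tau^2$. The event

$$E_z=\{T_z<T\}\cup\{T_z=T,\ \hat z=z\}$$

belongs to $\mathcal G_{T_z}$. At most $m^4$ of these events occur, and $E_{\hat z}$ always does. Therefore

$$\mathbb Ee^{aY_{\hat z}}\le\sum_z\mathbb E\big[1_{E_z}e^{aY_z}\big]\le m^4e^{a^2\tau^2/2}.$$

Jensen's inequality and optimization over $a$ give $\mathbb EY_{\hat z}\le\tau\sqrt{8\log m}$.

Sudakov's inequality for a $1$-separated set gives $\mathbb E\max_z\langle z,\theta\rangle\ge c_0\tau\sqrt{\log|\mathcal Z|}$, with an absolute $c_0>0$. Taking $\alpha=\min\{1/2,c_0/12\}$, we obtain

$$\mathbb EL\ge\tau\Big(\frac{c_0}2\sqrt{\log|\mathcal Z|}-\sqrt{8\log m}\Big).$$

For large $m$, this is at least a constant times $\tau\sqrt m$. ∎

In all three parts of the next proof, let $c_i=1+i/d$ for $i\le d/2$ and $c_i=2+i/d$ otherwise.

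**Proof of Theorem 2(a).**

*The instances.* Choose $h\in(0,1/2]$ such that $g''>0$ on $[-2h,2h]$. Put

$$\varrho=\frac B{3\sqrt d\,\|g\|_k},\qquad F(x)=\varrho\sum_ic_ig(x_i),\qquad m=\lfloor d/2\rfloor.$$

For each $z=s\otimes s'/m\in\mathcal Z$, let $x_z=h(s,s')$, with a last coordinate $h$ appended if $d$ is odd. Let $\mathcal D$ be the convex hull of these points and $[-h/2,h/2]^d$. Since $g$ is even, $F$ takes the same value at every $x_z$.

For $\theta\in\mathbb R^{m\times m}$, define an antisymmetric matrix $\mathbf U$. For $i,l\le m$ and $j=m+l$, set

$$U_{ji}=-U_{ij}=\frac{\theta_{il}}{m\varrho hg'(h)(c_j-c_i)},$$

and let the other entries be zero. Put $f_\theta(x)=F(e^{\mathbf U}x)$ and $\Theta=\{\theta:\|\theta\|_F\le T^{-1/3}\}$.

For $\theta\in\Theta$ and $T\ge\mathsf p$, we have $e^{\mathbf U}\mathcal D\subset[-2h,2h]^d$. So $f_\theta$ satisfies Assumption 1 and is convex on $\mathcal D$. Its Hessian at $0$ has eigenvalues $\varrho c_ig''(0)$, and hence $f_\theta\in\mathcal C$. The components do not depend on $\theta$.

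*Rounding.* Express the output of the algorithm as a convex combination of the $x_z$ and the corners of the small cube. Sample one of these points according to the weights. By convexity, this does not increase the expected regret for any $\theta\in\Theta$.

At the corners of the small cube, $F$ is lower than at the $x_z$ by at least $1/\mathsf p$, whereas $|f_\theta-F|\le\mathsf pT^{-1/3}$. Replacing such a corner by a fixed $x_z$ therefore only helps. We may assume that the output is $x_{\hat z}$ for some $\hat z\in\mathcal Z$.

*Linearization.* We have $\nabla F(x)^\top\mathbf Ux=\langle u(x),\theta\rangle$, where

$$u(x)_{il}=\frac{c_jg'(x_j)x_i-c_ig'(x_i)x_j}{mhg'(h)(c_j-c_i)},\qquad j=m+l.$$

Here $c_j-c_i\ge1$ and $c_i+c_j\le5$, and $|g'|\le g'(h)$ on $[-h,h]$. Thus $\|u(x)\|_F\le5$ on $\mathcal D$. Since $g'$ is odd, $u(x_z)=z$.

For antisymmetric $\mathbf U$, the operator norm satisfies $\|e^{\mathbf U}-\mathbf I\|\le\|\mathbf U\|$ and $\|e^{\mathbf U}-\mathbf I-\mathbf U\|\le\|\mathbf U\|^2/2$. Taylor's theorem then gives

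$$|f_\theta(x)-F(x)-\langle u(x),\theta\rangle|\le\mathsf pT^{-2/3}\qquad(\theta\in\Theta,\ x\in\mathcal D).\tag{8}$$

*Comparison.* Run the algorithm on the mean function $F+\langle u(\cdot),\theta\rangle$, with $\theta$ drawn as in Lemma 6. Since $F$ is known, that lemma applies and gives $\mathbb EL\ge c\sigma d^{3/2}/\sqrt T$.

We have $0\le L\le2\|\theta\|_F$. The complement of $\Theta$ thus contributes at most $2T^{1/3}\mathbb E\|\theta\|_F^2\le\mathsf pT^{-2/3}$ to $\mathbb EL$.

For $\theta\in\Theta$, (8) and the chain rule bound the Kullback–Leibler divergence between this run and the run on $f_\theta$ by $\mathsf pT^{-1/3}$. By Pinsker's inequality, their total variation distance is at most $\mathsf pT^{-1/6}$. Passing to $f_\theta$ therefore changes $\mathbb E[L1_\Theta]$ by at most $\mathsf pT^{-1/6}\mathbb E\|\theta\|_F\le\mathsf pT^{-2/3}$.

Finally, (8) shows that $r(x_{\hat z})\ge L-\mathsf pT^{-2/3}$ under $f_\theta$. So some $\theta\in\Theta$ has expected regret at least $c\sigma d^{3/2}/\sqrt T-\mathsf pT^{-2/3}$. This proves the claim for $T\ge\mathsf p$. ∎

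**Proof of Theorem 2(b).** Let $E(t)=e^{-t^2/2}$ for the squared exponential kernel, and $E=1$ for the polynomial kernel. In both cases $t^jE(t)\in\mathcal H_k$ for $j\le4$. Put $h=d^{-1/2}$, $\varepsilon=\frac\sigma2\sqrt{d/T}$, and $\varrho=c'B/\sqrt d$ for a small constant $c'$. For $\zeta\in\{\pm1\}^d$, define

$$f_\zeta(x)=\sum_iE(x_i)\big[\varepsilon\zeta_ix_i-\varrho c_i(x_i^2-h^2)^2\big].$$

For $T\ge\mathsf p$, the norm constraint holds. The Hessian at $0$ has eigengap at least $4\varrho h^2/d$, so $f_\zeta\in\mathcal C$.

On $[0,1]$ we have $tE(t)\le hE(h)+|t-h|$ and $E(t)(t^2-h^2)^2\ge h^2(t-h)^2/2$. Each summand is therefore at most $\varepsilon hE(h)+\mathsf p\,\varepsilon^2$. It is nonpositive when $\zeta_ix_i\le0$. Comparing with the point $h\zeta\in\mathcal D$ gives

$$r(x)\ge\tfrac12\varepsilon h\,\#\{i:\zeta_ix_i\le0\}-\mathsf p/T.$$

Queries have norm at most one. So the divergences from the run on $\zeta$ to the runs on its $d$ neighbors sum to at most $2T\varepsilon^2/\sigma^2=d/2$. By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is at most $1/2$.

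Under a uniform $\zeta$, the expected number of wrong signs is then at least $d/4$. The expected regret is at least $\sigma d/(16\sqrt T)-\mathsf p/T$. ∎

**Proof of Theorem 2(c).** Let $g\le0$ be smooth and supported in $[-1,0]$, with $g''(-\frac12)\ne0$. Split $[0,1]$ into $m$ equal cells. Let $\varphi_z\ge0$ be a rescaled copy of a fixed smooth bump, of height one and supported inside cell $z$. The Matérn norm is equivalent to the $H^{\nu+1/2}$ norm, so $\|\varphi_z\|_k\le Cm^\nu$.

Take $m=\lfloor c'm_T\rfloor\ge2$, $\varepsilon=\frac\sigma2\sqrt{m/T}$, and $\varrho=c'B/\sqrt d$. For small $c'$, the functions

$$\sum_i\big[\varrho c_ig(x_i)+\varepsilon\varphi_{z_i}(x_i)\big],\qquad z\in\{1,\dots,m\}^d,$$

belong to $\mathcal C$. Each output coordinate outside its cell $z_i$ costs at least $\varepsilon$.

Fix $i$ and the other entries of $z$, and compare with the function whose $i$th bump is removed. Averaged over $z_i$, the divergence from that run is at most $T\varepsilon^2/(2m\sigma^2)=1/8$. By Pinsker's inequality, the $i$th output coordinate lies in the correct cell with average probability at most $1/m+1/4\le3/4$. The average regret is at least $d\varepsilon/4$. ∎

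## Appendix D: Proofs for Section 6

**Proof of Corollary 2.** The lower bounds are Theorem 2. For the upper bounds, use the probe of Lemma 1(i). For these kernels, $A$ and $1/\Delta$ are polynomial, uniformly over $\mathcal C$. Take $\delta=1/T$, so that the failure event contributes negligibly to the expectations.

(i) For the polynomial kernel, (G3) gives $\tilde\gamma_T\le C\ell$. For the squared exponential kernel, truncate the features $t^je^{-t^2/2}/\sqrt{j!}$ at $j=C\ell$ to obtain $\tilde\gamma_T\le C\ell^2$. Now apply Corollary 1(i) with the ball model and the convex model, respectively.

(ii) A function in the Matérn RKHS on $I$ extends to an $8b$-periodic function whose $H^{\nu+1/2}$ norm is at most a constant times its RKHS norm. To construct it, multiply an extension to $\mathbb R$ by a cutoff and periodize. A bounded inclusion of RKHSs implies domination of their kernels (Aronszajn 1950). Hence

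$$k(s,t)\preceq C\sum_{j\in\mathbb Z}(1+|j|)^{-2\nu-1}\cos\frac{\pi j(s-t)}{4b}.$$

Apply (G3) with the frequencies $|j|\le\lceil(T/\lambda)^{1/(2\nu+1)}\rceil$. For every $\nu,\lambda>0$, this gives

$$\gamma_T(k)\le C(1+T/\lambda)^{1/(2\nu+1)}\log(2+T/\lambda).\tag{9}$$

So $\tilde\gamma_T\le Cm_T\ell$ for $T\ge\mathsf p$.

On $\{t:t,t+\eta\in I\}$, the kernel $k_\eta$ is stationary. Its spectral density is that of $k$ multiplied by $|e^{\mathrm i\omega\eta}-1|^2\le\eta^2\omega^2$. It is therefore dominated by $C\eta^2$ times a Matérn kernel of smoothness $\nu-1$. By (9), $\gamma_T(k_\eta)\le\mathsf pT^{1/(4\nu-2)}$.

Since $4\nu-2>2\nu+1$, the general model has $\Gamma\le Cdm_T\ell$ for $T\ge\mathsf p$. Choose $n=\lceil T^{1/2+1/(8\nu+4)}\rceil$. For $T\ge\mathsf p$ this choice is admissible, and $MRn\le\sigma d\sqrt{m_TT}$. Theorem 1 gives both upper bounds, with one extra factor $\ell$. ∎

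**Proof of Proposition 1.** Put $\eta=(\sigma/(dM\sqrt T))^{1/(p+1)}$. The condition $\mathsf pT^{1/(p+1)}\le n\le T/4$ ensures $R\epsilon\le\eta\le b/(p+1)$. Let $L_0,\dots,L_p$ be the Lagrange polynomials for the nodes $0,\dots,p$, and set

$$g(x)=p_*(x)+\sum_{i\in J}\sum_{j=0}^pL_j(u_i^\top x/\eta)\,f_i(t_i+j\eta).$$

Since $|u_i^\top x|\le\eta$, the interpolation remainder gives $|f-g|\le dM\eta^{p+1}=\sigma/\sqrt T$.

As $\|Ru_i/\eta\|\le1$, the function $L_j(u_i^\top x/\eta)$ has norm bounded in terms of $p$ alone in the RKHS of $(1+x^\top y/R^2)^p$. Hence, for a large enough integer $C_p$, we have $\|g\|_K\le2B$ with

$$K(x,y)=K_{\mathcal M}(x,y)+C_p\Big(1+\frac{x^\top y}{R^2}\Big)^p\sum_{i=1}^d\sum_{j=0}^pk(q_i^\top x+j\eta,\,q_i^\top y+j\eta).$$

The polynomial factor is a sum of $(d+1)^p$ products $\varphi(x)\varphi(y)$ with $|\varphi|\le1$. By (G1) and (G2),

$$\gamma_T(K)\le C_p(p+1)d(d+1)^p\tilde\gamma_T+9d^2\ell.$$

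Let $\Gamma$ be this bound, rounded up. Then $\Gamma\le\mathsf pT^{1/5}\le n$. The conclusion of Lemma 4 holds, and the proof of Theorem 1 applies unchanged. ∎
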